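\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{The exact projection dimension for sparse subspace clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse subspace clustering (SSC) is often applied to a random projection of the data. Consider $N$ random points on $L$ subspaces of dimension $d$, with about $\rho d$ points per subspace. Heckel, Tschannen, and B\"olcskei proved that SSC makes no false connections if the affinities between the subspaces are at most of order $\sqrt{\log\rho}/\log N$ and the projected dimension $p$ is at least of order $d\log^2N/\log\rho$. We determine the smallest admissible $p$ up to a factor $1\pm\eps$, when $\rho$ exceeds a constant and $d$ is at least polylogarithmic in $N$. We give an explicit sufficient dimension and prove a matching converse. If $\log L$ is small compared with $\log\rho$, then $p=(1+\eps)(2-1/L)d$ suffices at every fixed affinity below one, and no data-oblivious projection improves the constant $2-1/L$. If $L$ is at most polynomial in $\rho$, we locate the phase transition for each individual arrangement of subspaces that obeys our affinity condition. For two subspaces the transition is an explicit increasing function of the principal angles, so orthogonal subspaces are the hardest to compress.
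\end{abstract}

\section{Introduction}

In subspace clustering one has to partition a finite subset of $\R^m$ into groups that lie in unknown low-dimensional linear subspaces. The sparse subspace clustering (SSC) algorithm \cite{EV} does so by writing each point as a combination of the others with coefficients of minimal $\ell_1$-norm. Its cost grows with $m$, and it is common to apply a random $p\times m$ matrix to the data first. How small can $p$ be?

Heckel, Tschannen, and B\"olcskei \cite{HTB} answered this question up to logarithmic factors, for SSC and for two related algorithms. We sharpen their theorem on SSC to a phase transition with the exact leading constant.

\paragraph{Formal problem statement and contributions.}
Let $\cS_1,\dots,\cS_L\subseteq\R^m$, $L\ge2$, be subspaces of dimensions $d_\ell$. We draw $n_\ell=\rho_\ell d_\ell+1$ random points from $\cS_\ell$, $N$ in total, and run SSC on their images under a random matrix $\Phi\in\R^{p\times m}$. Let $\alpha\in[0,1]$ be the largest affinity between two of the subspaces (see Section~\ref{sec:main}). By \cite[Thm.~2]{HTB}, SSC is likely to connect only points from the same subspace if $\rho_{\min}$ exceeds a numerical constant and
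\begin{equation}\label{eq:HTB}
\alpha+\sqrt{\frac{28d_{\max}+8\log L+2\tau}{3\tilde cp}}\le\frac{\sqrt{\log\rho_{\min}}}{65\log N}.
\end{equation}
Here $\tilde c$ is the concentration constant of $\Phi$ and $\tau$ is a confidence parameter. This forces $\alpha\to0$ as $N\to\infty$, and $p\gtrsim d_{\max}\log^2N/\log\rho_{\min}$. The converse argument in \cite{HTB} concerns only $p\le d_{\max}$.

We close the gap. Put
\begin{equation}\label{eq:theta}
\Lambda=\log\frac N{d_{\min}},\qquad \theta=\frac{\log\rho_{\min}}{\Lambda}<1,\qquad D=\dim(\cS_1+\dots+\cS_L).
\end{equation}
For equal dimensions and sample sizes, $\theta\approx\log\rho/\log(L\rho)$. For $\alpha^2<\theta$ let
\begin{equation}\label{eq:pbar}
\bar p=d_{\max}+\left(\frac{\theta-\alpha^2}{(1-\alpha^2)\,d_{\max}}+\frac1{D-d_{\max}}\right)^{-1}.
\end{equation}
Theorem~\ref{thm:explicit} shows that a Gaussian projection to dimension $(1+\eps)\bar p$ suffices. It also exhibits arrangements on which, at dimension $(1-\eps)\bar p$, every point is falsely connected. Theorem~\ref{thm:exact} goes beyond the worst case and identifies the threshold of a given arrangement. Theorem~\ref{thm:JL} weakens condition \eqref{eq:HTB} for the whole class of matrices considered in \cite{HTB}. All results concern noiseless data and assume $d_{\min}\gtrsim\theta^{-1}\log N$, a hypothesis that \cite{HTB} does not make. We do not treat the other two algorithms of \cite{HTB}.

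The data model and the analysis of SSC by dual points are due to Soltanolkotabi and Cand\`es \cite{SC}. Wang, Wang, and Singh \cite{WWS} treat projected data that may be deterministic and noisy, with $p$ a low-degree polynomial in $d_{\max}$. Another line of work shows that random projections nearly preserve affinities \cite{LG,LLG,XLG}, which allows guarantees for unprojected data to be transferred \cite{MLYG}. These are sufficient conditions. To our knowledge none of them identifies the leading constant of $p$ or comes with a converse above $d_{\max}$. Robinson, Vidal, and You \cite{RVY} give a necessary and sufficient condition for a fixed data set, namely the existence of a suitable dual vector. Our work decides when such a vector exists. The constant $2-1/L$ has a known counterpart in block-sparse recovery by $\ell_2/\ell_1$-minimization with long blocks \cite{Sto,DJM}. That method is given the blocks, whereas SSC sees only unlabeled samples.

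Our proofs use inexact dual certificates \cite{Gross,CP}, least-squares certificates for Gaussian matrices \cite{CR}, the double-sampling argument for $\eps$-nets \cite{HW}, and the approximate kinematic formula \cite{ALMT}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The columns of $U_\ell\in\R^{m\times d_\ell}$ are an orthonormal basis of $\cS_\ell$. We set $P_\ell=U_\ell U_\ell^T$, $P_\ell^\perp=I-P_\ell$, and $V_\ell=\Phi U_\ell$. The subscripts $\min$ and $\max$ refer to extrema over $\ell$. Logarithms are natural, and $g$ denotes a standard Gaussian vector.

\section{A brief review of SSC}

Given $x_1,\dots,x_N\in\R^p$, SSC solves for each $i$ the linear program
\begin{equation}\label{eq:SSC}
\text{minimize }\|z\|_1\quad\text{subject to}\quad x_i=\sum_{j\ne i}z_jx_j .
\end{equation}
It joins $i$ to every $j$ with $z_j\neq0$, with weight $|z_j|$, and applies spectral clustering to the symmetrized graph. As in \cite{HTB}, the projected points are not renormalized.

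We call $x_i$ \emph{correctly represented} if every solution of \eqref{eq:SSC} uses only points from the cluster of $x_i$. We call it \emph{falsely connected} if no solution does. If all points are correctly represented, the graph has \emph{no false connections}. This is the success criterion of \cite{SC,HTB}. It does not by itself imply that each cluster is connected.

\section{Main results}\label{sec:main}

The data model is that of \cite{HTB}. The subspaces are deterministic. The points of cluster $\ell$ are $y_j=U_\ell a_j$, where the $a_j$ are independent and uniform on the unit sphere of $\R^{d_\ell}$. SSC is applied to $x_j=\Phi y_j$, where $\Phi$ is independent of the data and $p\ge d_{\max}$. The affinity is
\[
\aff(\cS_k,\cS_\ell)=\frac{\|U_k^TU_\ell\|_F}{\sqrt{\min(d_k,d_\ell)}},\qquad \alpha=\max_{k\ne\ell}\aff(\cS_k,\cS_\ell).
\]
We call $\Phi$ \emph{rotationally invariant} if it has rank $p$ almost surely and $\Phi O$ has the law of $\Phi$ for every orthogonal $O$. Gaussian matrices with $p\le m$ and uniformly random orthogonal projections are examples.

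Fix $\eps\in(0,1/2)$. Each result below asserts that there are constants $C_\eps,c_\eps>0$, depending only on $\eps$, such that its conclusion holds whenever
\begin{equation}\label{eq:standing}
\rho_{\min}\ge C_\eps\qquad\text{and}\qquad d_{\min}\ge C_\eps\,\theta^{-1}\log N .
\end{equation}
``With high probability'' means with probability at least $1-e^{-c_\eps\theta d_{\min}}$, and the constants can be chosen so that this exceeds $1-1/N$. The second condition in \eqref{eq:standing} holds whenever $d_{\min}\ge C_\eps\log^2N$.

\begin{theorem}\label{thm:explicit}
Let $\Phi$ be rotationally invariant, let $\alpha^2\le(1-\eps)\theta$, and define $\bar p$ by \eqref{eq:pbar}.
\begin{enumerate}
\item[(a)] If $p\ge(1+\eps)\bar p$, then with high probability all points are correctly represented.
\item[(b)] Suppose that $d_\ell=d$, $n_\ell=n$, and $\cS_\ell=\cT_0\oplus\cT_\ell$ for all $\ell$, where $\cT_0,\dots,\cT_L$ are mutually orthogonal, so that $\alpha^2=\dim\cT_0/d$. If $p\le(1-\eps)\bar p$, then with high probability all points are falsely connected.
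\end{enumerate}
\end{theorem}

For $\alpha^2\le\theta/2$ we have $\bar p\le3d_{\max}\Lambda/\log\rho_{\min}$. This improves on \eqref{eq:HTB} by a factor of order at least $\log N$ in $p$, and at least $\sqrt{\log N}$ in $\alpha$. When $\theta$ is bounded below, no logarithm remains in either condition.

Part (b) also shows that rotationally invariant matrices are optimal among data-oblivious ones. Indeed, let $\Phi$ be any random matrix of rank $p\le(1-\eps)\bar p$, and let $O$ be an independent uniformly random orthogonal matrix. Then (b) applies to $\Phi O$. By averaging, there is a fixed $O$ such that the conclusion of (b) holds for $\Phi$ and the subspaces $O\cS_\ell$.

If the clusters are balanced and $\log L$ is small compared with $\log\rho$, then $\theta$ is close to one. In this case the affinity drops out of the bound.

\begin{corollary}\label{cor:2d}
Let $\Phi$ be rotationally invariant, $\alpha^2\le1-\eps$, and $\theta\ge1-\eps^2/4$. If
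\[
p\ge(1+\eps)\Big(2-\frac{d_{\max}}D\Big)d_{\max},
\]
and in particular if $p\ge(1+\eps)(2-1/L)d_{\max}$, then with high probability all points are correctly represented. For mutually orthogonal subspaces with $d_\ell=d$, $n_\ell=n$, and $p\le(1-\eps)(2-1/L)d$, with high probability all points are falsely connected.
\end{corollary}

We next give the threshold of an individual arrangement. For a unit vector $u\in\cS_\ell$ let
\[
\cC_\ell(u)=\Big\{w\in\R^m:\ P_\ell w=su\text{ for some }s\ge0,\quad \sum_{k\ne\ell}n_k\,\rho_\ell^{-d_ks^2/(d_\ell\|P_kw\|^2)}\le d_{\min}\Big\},
\]
where terms with $P_kw=0$ count as zero. We show in Appendix~\ref{app:exact} that this is a closed convex cone. With $u$ uniform on the unit sphere of $\cS_\ell$ and independent of $g\in\R^m$, define
\[
p_\ell^\star=\E\dist^2\big(g,\cC_\ell(u)\big).
\]
This number depends only on the subspaces and the sample sizes.

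\begin{theorem}\label{thm:exact}
Let $\Phi$ be rotationally invariant, and suppose that $\alpha^2\le(1-\eps)\theta$, $\theta\ge\eps$, and $d_{\min}\ge\eps d_{\max}$. With high probability the following holds for every $\ell$.
\begin{enumerate}
\item[(a)] If $p\ge(1+\eps)p^\star_\ell$, all points of cluster $\ell$ are correctly represented.
\item[(b)] If $p\le(1-\eps)p^\star_\ell$, all points of cluster $\ell$ are falsely connected.
\end{enumerate}
\end{theorem}

Thus the absence of false connections has a sharp threshold at $\max_\ell p_\ell^\star$. For two subspaces we can compute it.

\begin{corollary}\label{cor:two}
In Theorem~\ref{thm:exact} let $L=2$, $d_1=d_2=d$, and $n_1=n_2$. Let $\phi_1,\dots,\phi_d$ be the principal angles between $\cS_1$ and $\cS_2$. Then, for $\ell=1,2$,
\[
p_\ell^\star=\Big(1+\frac\gamma{1+\gamma}\Big)d+O_\eps(\sqrt d),\qquad\text{where $\gamma>0$ solves}\quad \frac1d\sum_{j=1}^d\frac{\sin^2\phi_j}{\gamma+\sin^2\phi_j}=\frac\gamma{1+\gamma}.
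\]
\end{corollary}

If all angles equal $\phi$, then $\gamma=\sin\phi$. In general $\gamma$ increases with each angle. The threshold is close to $d$ for nearly equal subspaces and rises to $3d/2$ for orthogonal ones. Condition \eqref{eq:HTB} suggests the opposite dependence. Close subspaces have their cost elsewhere, since they require a small $\eps$ and hence a larger constant in \eqref{eq:standing}.

Our last result needs no invariance.

\begin{theorem}\label{thm:JL}
Let $\delta\in[0,1)$ and let $\Phi$ be a fixed matrix with $\big|\|\Phi y\|^2-\|y\|^2\big|\le\delta\|y\|^2$ for all $y\in\cS_k+\cS_\ell$ and all $k,\ell$. If
\begin{equation}\label{eq:JL}
\alpha+\frac\delta{1-\delta}\le(1-\eps)\sqrt{\frac{\log\rho_{\min}}{\log(N/d_{\min})}},
\end{equation}
then with high probability all points are correctly represented.
\end{theorem}

The random matrices of \cite{HTB} satisfy the hypothesis with probability at least $1-2e^{-\tau/2}$, with $\delta$ equal to the square root on the left of \eqref{eq:HTB}; see \cite[App.~B]{HTB}. So \eqref{eq:JL} can replace \eqref{eq:HTB} for all of them, in the regime \eqref{eq:standing}.

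Some bound on $N$ in terms of the dimensions is necessary for Theorem~\ref{thm:explicit}(a). Fix two orthogonal subspaces of dimension $d$, fix $d\le p<2d$, and let $n_1=n_2\to\infty$. Almost surely $\ker\Phi$ contains a vector $y-y'$ with $y$ in one subspace, $y'$ in the other, and $\|y'\|<\|y\|=1$. The data point nearest to $y$ tends to $y$. Representing it within its own cluster costs at least $1$. The symmetrized convex hulls of the clusters tend to the unit balls of the subspaces, so \eqref{eq:SSC} has value at most $\|y'\|+o(1)$. The point is thus eventually falsely connected, although $\bar p\to3d/2$.

The proofs are in the appendices. Appendix~\ref{app:fixed} reduces success to the existence of a vector in the row space of $\Phi$ whose \emph{expected} number of violated dual constraints is roughly at most $d_{\min}$. The proof in \cite{HTB} uses one particular vector and allows no violation. Tolerating violations replaces $\log N$ by $\Lambda$, and optimizing over the vector gives the exact constants.

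\appendix

\section{Clustering conditions for a fixed projection}\label{app:fixed}

\subsection{Conventions and standard estimates}

From now on $d=d_{\min}$. The numbers $\eta,\zeta,\kappa>0$ are small constants chosen in terms of $\eps$. The constants $c,C>0$ may depend on these and may change from line to line. The constant $C_\eps$ is chosen last, so $\rho_{\min}$, $\Lambda$, $d/\Lambda$, and $\theta d/\log N$ are as large as we need. Note that $N=de^\Lambda$, $n_k\ge\rho_{\min}d$, and $\theta\ge1/\Lambda$.

An event is \emph{negligible} if its probability is at most $Ce^{-c\theta d}$. By \eqref{eq:standing}, a union of $N^2$ such events is negligible. It therefore suffices to prove each theorem for one point $x_i$, outside a negligible event. We fix this point and let $\ell$ be its cluster. Let $J$ be the set of indices in the other clusters. For $j\in J$, the letter $k$ denotes the cluster of $j$.

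Call a random vector $Z$ \emph{subgaussian} if $\E e^{\ip Zv}\le e^{\|v\|^2/2}$ for all $v$. Examples are $g$, the vector $\sqrt q\,a$ with $a$ uniform on the unit sphere of $\R^q$, and concatenations of independent subgaussian vectors. For such $Z$, a fixed matrix $B$, and $t>0$,
\begin{equation}\label{eq:subg}
\PP\big[|\ip Zv|>t\big]\le2e^{-t^2/(2\|v\|^2)},\qquad \PP\big[\|BZ\|>\|B\|_F+\sqrt{2t}\,\|B\|\big]\le e^{-t}.
\end{equation}
The second bound follows from \cite{HKZ}. Gaussian concentration and the Gaussian Poincar\'e inequality give, for $t\ge3$,
\begin{equation}\label{eq:gauss}
\PP\big[\,\big|\|Bg\|-\|B\|_F\big|>2\sqrt t\,\|B\|\,\big]\le2e^{-t}.
\end{equation}
For $a$ uniform on the unit sphere of $\R^q$ we also have
\begin{equation}\label{eq:lower}
\PP\big[|\ip av|>1\big]\ge c\exp\Big(-\frac{(1+\eta)^2q}{2\|v\|^2}\Big)-e^{-cq}.
\end{equation}
To see this, write $a=g/\|g\|$ and use $\PP[\|g\|^2>(1+\eta)q]\le e^{-cq}$ and $\PP[|g_1|>x]\ge ce^{-(1+\eta)x^2/2}$.

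The next lemma is the $\eps$-net theorem \cite{HW} for points that need not be identically distributed.

\begin{lemma}\label{lem:net}
Let $v_1,\dots,v_M$ be independent random vectors in $\R^q$. For deterministic $\nu$ put $\mu(\nu)=\sum_j\PP[|\ip{v_j}\nu|>1]$. With probability at least $1-e^{-q}$, every $\nu$ with $\max_j|\ip{v_j}\nu|\le1$ satisfies $\mu(\nu)\le26q\log(e+M/q)$.
\end{lemma}

\begin{proof}
Let $R=13q\log(e+M/q)$, and say that $v$ violates $\nu$ if $|\ip v\nu|>1$. Suppose some $\nu$ with $\mu(\nu)>2R$ is violated by no $v_j$. By Chebyshev's inequality, an independent copy $(v_j')$ of the sample contains at least $R$ violators of this $\nu$ with probability at least $1/2$.

Now condition on both samples and swap $v_j$ with $v_j'$ independently with probability $1/2$. This preserves the joint law. The set of violators of $\nu$ is determined by the intersection of a half-space with the $4M$ points $\pm v_j,\pm v_j'$. By Sauer's lemma there are at most $(e+4eM/q)^{q+1}\le(e+M/q)^{7q}$ such sets. A given set of size at least $R$ lands entirely in the second sample with probability at most $2^{-R}$. The failure probability is thus at most $2(e+M/q)^{7q}2^{-R}\le2e^{-2q}\le e^{-q}$.
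\end{proof}

\subsection{The dual point}

Let $A$ be the matrix whose columns are the $a_j$, $j\ne i$, of cluster $\ell$. The program $\min\{\|z\|_1:Az=a_i\}$ has the dual
\begin{equation}\label{eq:dual}
\max\{\ip{a_i}\lambda:\|A^T\lambda\|_\infty\le1\}.
\end{equation}
Put $r_\ell=\sqrt{2\log(\rho_\ell)/d_\ell}$. In the next lemma, the uniformity of the direction and the upper bound with a weaker constant are known from \cite{SC}.

\begin{lemma}\label{lem:dual}
Almost surely \eqref{eq:dual} has a unique solution $\lambda$, and $\lambda/\|\lambda\|$ is uniform on the sphere. Outside a negligible event, $\|\lambda\|\ge1/((1+\eta)r_\ell)$, and every $v$ with $\|A^Tv\|_\infty\le1$ satisfies $\|v\|\le(1+\eta)/r_\ell$.
\end{lemma}

\begin{proof}
Almost surely any $d_\ell$ of the $a_j$ in cluster $\ell$ are linearly independent. A primal solution $z$ then has at least $d_\ell$ nonzero entries. Complementary slackness gives $\ip{a_j}\lambda=\operatorname{sign}z_j$ for these entries, which determines $\lambda$. Rotating all $a_j$ rotates $\lambda$, so its direction is uniform.

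In particular, some signed sum $Z$ of $d_\ell$ columns of $A$ has $\ip Z\lambda=d_\ell$. There are at most $(2e\rho_\ell)^{d_\ell}$ such sums, and each is subgaussian. By \eqref{eq:subg}, with probability at least $1-e^{-d_\ell}$ all of them satisfy
\[
\|Z\|\le\sqrt{d_\ell}\Big(1+\sqrt{2\log(2e^2\rho_\ell)}\Big)\le(1+\eta)d_\ell r_\ell .
\]
This gives the lower bound on $\|\lambda\|$.

For the upper bound, apply Lemma~\ref{lem:net} to the columns of $A$, and use \eqref{eq:lower} with $\eta/2$. Since $e^{-cd_\ell}\le1/N\le1/\rho_\ell$, every feasible $v$ satisfies
\[
c\exp\Big(-\frac{(1+\eta/2)^2d_\ell}{2\|v\|^2}\Big)\le\frac{27\log(e+\rho_\ell)}{\rho_\ell}.
\]
For large $\rho_\ell$ the claim follows by taking logarithms.
\end{proof}

A \emph{lift} is a vector $w=\Phi^T\nu$ in the row space of $\Phi$ with $U_\ell^Tw=\lambda$. Note that $\ip{x_j}\nu=\ip{y_j}w$ for all $j$. Define
\[
\sigma_k(w)=\frac{\|P_kw\|}{\sqrt{d_k}},\qquad F(w)=\sum_{k\ne\ell}n_k\exp\Big(-\frac1{2\sigma_k(w)^2}\Big).
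\]
Each exponential in this sum is at most $F(w)/(\rho_{\min}d)$. Hence
\begin{equation}\label{eq:scale}
F(w/t)\le F(w)\Big(\frac{F(w)}{\rho_{\min}d}\Big)^{t^2-1}\qquad\text{for }t\ge1 .
\end{equation}

\subsection{A necessary condition}

\begin{proposition}\label{prop:nec}
Fix $\Phi$ with $V_\ell$ injective. Outside a negligible event the following holds. If $x_i$ is not falsely connected, then there is a lift $w$ with $|\ip{y_j}w|\le1$ for all $j\in J$ and $F(w/(1+\eta))\le Cp\Lambda$.
\end{proposition}

\begin{proof}
Let $z$ be a solution of \eqref{eq:SSC} supported in cluster $\ell$. Injectivity gives $Az=a_i$. By duality there is $\nu$ with $\ip{x_i}\nu=\|z\|_1$ and $|\ip{x_j}\nu|\le1$ for all $j\ne i$. Then $V_\ell^T\nu$ is feasible for \eqref{eq:dual} and has value $\|z\|_1$, so it equals $\lambda$. Thus $w=\Phi^T\nu$ is a lift. Lemma~\ref{lem:net}, applied to $(x_j)_{j\in J}$, and \eqref{eq:lower} give
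\[
cF(w/(1+\eta))-Ne^{-cd}\le26p\log(e+N/p)\le52p\Lambda .
\]
Finally, $Ne^{-cd}\le1$.
\end{proof}

\subsection{A sufficient condition}

\begin{proposition}\label{prop:suff}
Let $\kappa\in(0,1/2)$ be a constant. Fix $\Phi$ and the points of cluster $\ell$, the latter in general position. Suppose that there is a lift $w$ with
\begin{equation}\label{eq:Fcond}
F((1+\kappa)w)\le de^{-\kappa\Lambda},
\end{equation}
and a matrix $Q$ with $QV_\ell=0$ such that, for all $k\ne\ell$,
\begin{equation}\label{eq:Qcond}
\kappa d_k\le\|QV_k\|_F^2\le d_k/\kappa,\qquad\|QV_k\|^2\le d_k/(\kappa d).
\end{equation}
Then $x_i$ is correctly represented outside a negligible event.
\end{proposition}

Both hypotheses persist when $\kappa$ decreases. Since $N=de^\Lambda$ and $(1+\kappa)(1-2\kappa)\le1-\kappa$, condition \eqref{eq:Fcond} holds whenever
\begin{equation}\label{eq:sigmacond}
\max_{k\ne\ell}\sigma_k(w)\le(1-2\kappa)/\sqrt{2\Lambda}.
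\end{equation}

\begin{proof}
\emph{Step 1: the violations are small.}
Let $b=1/(1+\kappa)$, $\sigma_k=\sigma_k(w)$, and $f_k=e^{-b^2/(2\sigma_k^2)}$. Then \eqref{eq:Fcond} reads $\sum_{k\neq\ell} n_kf_k\le de^{-\kappa\Lambda}$. As $n_k\ge d$, it implies $1/(4\sigma_k^2)\ge\kappa\Lambda/2$. For $j\in J$ let $\xi_j=\max(|\ip{y_j}w|-b,0)$. By \eqref{eq:subg}, $\PP[\xi_j>t]\le2f_ke^{-t^2/(2\sigma_k^2)}$. Integrating this bound gives $\E e^{\kappa\Lambda\xi_j^2/2}\le1+2f_k$. The $\xi_j$ are independent, so for each constant $\zeta>0$ and large $\Lambda$,
\begin{equation}\label{eq:viol}
\PP\big[\|\xi\|^2\ge\zeta d/\Lambda\big]\le\exp\big(2de^{-\kappa\Lambda}-\kappa\zeta d/2\big)\le e^{-\kappa\zeta d/4}.
\end{equation}

\emph{Step 2: a null space property.}
We claim that, outside a negligible event,
\begin{equation}\label{eq:null}
\sum_{j\in J}z_jQx_j=0\quad\Longrightarrow\quad\|z\|\le C_1\sqrt{\Lambda/d}\;\|z\|_1\qquad(z\in\R^J),
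\end{equation}
where $C_1$ depends only on $\kappa$. We use the standard restricted isometry argument \cite{FR}. Write $a_j=g_j/\|g_j\|$ with independent standard Gaussian $g_j$. Let $M$ have the columns $QV_kg_j/\sqrt{d_k}$, $j\in J$. For a fixed unit vector $z$, the vector $Mz$ is centered Gaussian. By \eqref{eq:Qcond} its covariance has trace in $[\kappa,1/\kappa]$ and norm at most $1/(\kappa d)$. So \eqref{eq:gauss} gives $\sqrt\kappa/2\le\|Mz\|\le2/\sqrt\kappa$ with probability at least $1-2e^{-\kappa^2d/16}$.

Let $s=\lfloor c_1d/\Lambda\rfloor\ge1$. Take a $(\kappa/32)$-net of the unit sphere of each coordinate subspace of dimension $s$. These nets have at most $(96eN/(\kappa s))^s$ points in total. Since $\log(N/s)\le\Lambda+\log(2\Lambda/c_1)$, this number is at most $e^{\kappa^2d/32}$ for small $c_1=c_1(\kappa)$. A union bound and approximation by net points give
\[
\tfrac14\sqrt\kappa\,\|z\|\le\|Mz\|\le4\|z\|/\sqrt\kappa\qquad\text{for all $s$-sparse }z .
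\]
Split $z\in\ker M$ into blocks $z^0,z^1,\dots$ of $s$ entries, in order of decreasing magnitude. Then $\sum_{h\ge1}\|z^h\|\le\|z\|_1/\sqrt s$. Also $Mz^0=-\sum_{h\ge1}Mz^h$, so $\|z^0\|\le(16/\kappa)\|z\|_1/\sqrt s$. Hence $\|z\|\le(1+16/\kappa)\|z\|_1/\sqrt s$. Outside a negligible event all factors $\|g_j\|/\sqrt{d_k}$ lie in $[1/2,2]$, and rescaling the columns yields \eqref{eq:null}.

\emph{Step 3: conclusion.}
Let $z$ solve \eqref{eq:SSC}, with parts $z_{\rm in}$ in cluster $\ell$ and $z_J$ outside. A feasible point of cost $\ip{a_i}\lambda=\ip{x_i}\nu$ exists within the cluster, and $|\ip{x_j}\nu|\le1$ for the other points of the cluster. Therefore
\[
\|z_{\rm in}\|_1+\|z_J\|_1\le\ip{x_i}\nu=\sum_{j\ne i}z_j\ip{y_j}w\le\|z_{\rm in}\|_1+b\|z_J\|_1+\|\xi\|\,\|z_J\| .
\]
Applying $Q$ to the constraint in \eqref{eq:SSC} gives $\sum_{j\in J}z_jQx_j=0$. By \eqref{eq:viol} and \eqref{eq:null}, $(1-b)\|z_J\|_1\le C_1\sqrt\zeta\,\|z_J\|_1$. Choosing $\zeta$ with $C_1\sqrt\zeta<1-b$ forces $z_J=0$.
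\end{proof}

In all three theorems $1-\alpha^2\ge\eps$. For $k\neq\ell$ the matrix $W_k=P_\ell^\perp U_k$ therefore satisfies
\begin{equation}\label{eq:W}
\|W_k\|\le1,\qquad\eps d_k\le\|W_k\|_F^2\le d_k,\qquad\text{and so}\qquad D-d_\ell\ge\operatorname{rank}W_k\ge\eps d .
\end{equation}

\section{Proof of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:2d}}

\subsection{Gaussian projections}\label{app:gauss}

The program \eqref{eq:SSC} depends on $\Phi$ only through $\ker\Phi\cap(\cS_1+\dots+\cS_L)$. The kernel of a rotationally invariant matrix is uniformly distributed, like that of a Gaussian matrix. We may therefore take $\Phi$ to have independent standard Gaussian entries, and then restrict it to $\cS_1+\dots+\cS_L$. So we assume $m=D$. All $p\ge D$ give the trivial kernel, and in that case we set $p=D$.

\begin{lemma}\label{lem:Q}
If $p-d_\ell\ge\eps d/2$, then outside a negligible event there is $Q$ with $QV_\ell=0$ that satisfies \eqref{eq:Qcond} with $\kappa=\eps/20$.
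\end{lemma}

\begin{proof}
Put $q=p-d_\ell$. Let the rows of $\sqrt q\,Q$ be an orthonormal basis of $(\operatorname{range}V_\ell)^\perp$, chosen as a function of $V_\ell$. Since $\Phi P_\ell^\perp$ is independent of $V_\ell$, the matrix $QV_k=Q\Phi W_k$ has the law of $GW_k/\sqrt q$, where $G$ is standard Gaussian with $q$ rows. By \eqref{eq:gauss} and \eqref{eq:W}, $\eps d_k/4\le\|QV_k\|_F^2\le4d_k$ outside a negligible event. The standard bound on the norm of a Gaussian matrix \cite{FR} gives $\|GW_k\|\le\sqrt q+2\sqrt{d_k}$ with probability at least $1-e^{-d_k/2}$. Then $\|QV_k\|^2\le2+8d_k/q\le20d_k/(\eps d)$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $d_\ell\le p<D$. Almost surely lifts exist. Write the shortest one as $U_\ell\lambda+h$ with $h\perp\cS_\ell$. Then $h/\|\lambda\|$ is independent of $\lambda$, its law is rotationally invariant in $\cS_\ell^\perp$, and $\|h\|^2/\|\lambda\|^2$ is distributed as a ratio $\chi^2_{D-p}/\chi^2_{p-d_\ell+1}$ of independent chi-squared variables.
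\end{lemma}

\begin{proof}
The row space of $\Phi$ has the law of the kernel of a standard Gaussian matrix $[\Gamma_1\ \Gamma_2]$ with $D-p$ rows, whose blocks act on $\cS_\ell$ and $\cS_\ell^\perp$. Thus $h=-\Gamma_2^T(\Gamma_2\Gamma_2^T)^{-1}\Gamma_1\lambda$. The vector $g=\Gamma_1\lambda/\|\lambda\|$ is standard Gaussian and independent of $(\lambda,\Gamma_2)$. This gives the independence and the invariance. Moreover $\|h\|^2/\|\lambda\|^2=g^T(\Gamma_2\Gamma_2^T)^{-1}g$ has the law of $\|g\|^2[(\Gamma_2\Gamma_2^T)^{-1}]_{11}$. The reciprocal of this matrix entry is the squared distance in $\R^{D-d_\ell}$ from the first row of $\Gamma_2$ to the span of the other $D-p-1$ rows.
\end{proof}

Put $\omega=(\theta-\alpha^2)/(1-\alpha^2)\in[\eps\theta,1]$ and
\[
H(p,x)=\frac x{p-x}-\frac x{D-x}=\frac{x(D-p)}{(p-x)(D-x)}\qquad(0<x<p\le D).
\]
This function is nondecreasing in $x$, and \eqref{eq:pbar} says that $H(\bar p,d_{\max})=\omega$.

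\subsection{Proof of part (a)}

Let $w=U_\ell\lambda+h$ be the shortest lift, and put
\[
\beta=\frac{\|h\|}{\|\lambda\|}\sqrt{\frac{d_\ell}{D-d_\ell}},\qquad t=\zeta\theta d .
\]
If $p=D$, then $h=0$, and $p-d_\ell\ge\eps d$ by \eqref{eq:W}. Otherwise $(1+\eps)\bar p\le p<D$, so that $p-d_{\max}\ge(1+\eps)(\bar p-d_{\max})+\eps d_{\max}$. This gives
\[
H(p,d_\ell)\le H(p,d_{\max})\le\frac\omega{1+\eps},\qquad D-d_\ell>p-d_\ell\ge\eps d_{\max}.
\]
By Lemma~\ref{lem:lift} and \eqref{eq:gauss}, outside a negligible event,
\[
\beta\le\sqrt{\frac{d_\ell}{D-d_\ell}}\cdot\frac{\sqrt{D-p}+2\sqrt t}{\sqrt{p-d_\ell}-2\sqrt t}\le\sqrt{\frac\omega{1+\eps}}+K\sqrt{\zeta\theta},
\]
where $K$ depends only on $\eps$. The final bound also holds for $p=D$, and it gives $\beta\le1$ for small $\zeta$.

Let $U^\perp$ be an orthonormal basis of $\cS_\ell^\perp$. By Lemmas~\ref{lem:dual} and~\ref{lem:lift},
\[
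U_k^Tw=\frac{\|\lambda\|}{\sqrt{d_\ell}}B_kZ,\qquad B_k=U_k^T\,[\,U_\ell\ \ \beta U^\perp],
\]
where $Z$ is subgaussian conditionally on $\beta$. Its two blocks are the directions of $\lambda$ and $h$, scaled by $\sqrt{d_\ell}$ and $\sqrt{D-d_\ell}$ (take the second block to be zero if $p=D$). We have $\|B_k\|\le1$ and $\|B_k\|_F^2/d_k\le\alpha^2+(1-\alpha^2)\beta^2$. Furthermore
\[
\alpha^2+(1-\alpha^2)\frac\omega{1+\eps}=\theta-\frac{\eps(\theta-\alpha^2)}{1+\eps}\le\Big(1-\frac{\eps^2}2\Big)\theta .
\]
By \eqref{eq:subg} and Lemma~\ref{lem:dual}, outside a negligible event all $k\ne\ell$ satisfy
\[
\sigma_k(w)\le\frac{1+\eta}{\sqrt{2\log\rho_\ell}}\,\sqrt\theta\,\Big(1-\frac{\eps^2}4+(K+2)\sqrt\zeta\Big)\le\frac{1-\eps^2/8}{\sqrt{2\Lambda}},
\]
provided that $\eta$ and $\zeta$ are small. This is \eqref{eq:sigmacond} with $\kappa=\eps^2/16\le\eps/20$. Lemma~\ref{lem:Q} supplies \eqref{eq:Qcond}. These events depend only on $\Phi$ and cluster $\ell$, so Proposition~\ref{prop:suff} applies conditionally and finishes the proof. \qed

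\subsection{Proof of part (b)}

Here $D-d=(L-1)(1-\alpha^2)d$. From $H(\bar p,d)=\omega$, \eqref{eq:pbar}, and \eqref{eq:W} we get
\[
\frac{D-\bar p}{\bar p-d}=(L-1)(\theta-\alpha^2),\qquad \bar p-d\ge\frac{\eps d}2,\qquad\bar p\le d+\frac d{\eps\theta}\le Cd\Lambda .
\]
The assumption $p\le(1-\eps)\bar p$ gives $p-d+1\le(1-\eps)(\bar p-d)$ and $D-p\ge\max(D-\bar p,\eps d)$. Note that $1/(1-\eps)>1+\eps$. By Lemma~\ref{lem:lift} and \eqref{eq:gauss}, outside a negligible event every lift $w$ satisfies
\[
\frac{\|P_\ell^\perp w\|^2}{\|\lambda\|^2}\ge(1+\eps)\frac{D-\bar p}{\bar p-d}=(1+\eps)(L-1)(\theta-\alpha^2).
\]
Let $u=U_\ell\lambda/\|\lambda\|$ and let $P_0$ be the projection onto $\cT_0$. Write $u$ as a normalized Gaussian vector and use \eqref{eq:gauss} with $t=\zeta\theta d$. Outside a negligible event $\|P_0u\|\ge\alpha-4\sqrt{\zeta\theta}$, and so $\|P_0u\|^2\ge\alpha^2-\eps^2\theta/2$ for small $\zeta$.

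For a lift $w$ put $\pi_k=\|P_kw\|^2/\|\lambda\|^2$. Since $\cS_\ell^\perp$ is the orthogonal sum of the $\cT_k$ with $k\ne0,\ell$,
\begin{equation}\label{eq:avg}
\frac1{L-1}\sum_{k\ne\ell}\pi_k=\|P_0u\|^2+\frac{\|P_\ell^\perp w\|^2}{(L-1)\|\lambda\|^2}\ge\theta+\eps(\theta-\alpha^2)-\frac{\eps^2\theta}2\ge\Big(1+\frac{\eps^2}2\Big)\theta .
\end{equation}

Suppose that $x_i$ is not falsely connected, and let $w$ be the lift from Proposition~\ref{prop:nec}. Apply the upper bound of Lemma~\ref{lem:dual} to $U_k^Tw$ in cluster $k$, and the lower bound to $\lambda$. This gives $\pi_k\le(1+\eta)^4\le2$. By \eqref{eq:avg}, a fraction at least $\eps^2\theta/8$ of the $k\ne\ell$ have $\pi_k\ge(1+\eps^2/4)\theta$. For these $k$, Lemma~\ref{lem:dual} gives $\sigma_k(w)^2\ge(1+\eps^2/4)/(2(1+\eta)^2\Lambda)$. Since $(L-1)n\ge N/2$, we obtain for small $\eta$
\[
F\Big(\frac w{1+\eta}\Big)\ge\frac{\eps^2\theta N}{16}\exp\Big(-\frac{(1+\eta)^4\Lambda}{1+\eps^2/4}\Big)\ge\frac{c\,d\,e^{c\Lambda}}\Lambda .
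\]
Proposition~\ref{prop:nec} bounds the left side by $Cp\Lambda\le Cd\Lambda^2$. This is a contradiction for large $\Lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:2d}}

We have $\omega=1-(1-\theta)/(1-\alpha^2)\in[1-\eps/4,1]$. Replacing $\omega$ by $1$ in \eqref{eq:pbar} gives $p_0=(2-d_{\max}/D)d_{\max}$, so $p_0\le\bar p\le p_0/(1-\eps/4)$. Also $\alpha^2\le(1-\eps/2)\theta$ and $(1+\eps/2)/(1-\eps/4)\le1+\eps$. Apply Theorem~\ref{thm:explicit} with $\eps/2$, and note that $D\le Ld_{\max}$, with equality in the orthogonal case. \qed

\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:two}}\label{app:exact}

We keep the reductions of Appendix~\ref{app:gauss}. They do not change $p_\ell^\star$, because $\cC_\ell(u)$ is invariant under translations orthogonal to $\cS_1+\dots+\cS_L$.

\subsection{The cones and their stability}

The function $x\mapsto e^{-1/(2x^2)}$ is increasing and convex on $[0,1/\sqrt3]$. If $F(w)\le d$, then $\sigma_k(w)^2\le1/(2\log\rho_{\min})\le1/3$ for all $k\neq\ell$. So $\{F\le d\}$ is closed, convex, and symmetric. It contains every $w$ with $\max_{k\neq\ell}\sigma_k(w)^2\le1/(2\Lambda)$. Hence
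\[
\psi(w)=\inf\{s>0:F(w/(r_\ell s))\le d\}
\]
is a seminorm, and
\begin{equation}\label{eq:psi}
\psi(w)\le\max_{k\ne\ell}\sqrt{\frac{d_\ell}{\theta d_k}}\,\|P_kw\|\le\frac1\eps\max_{k\ne\ell}\|P_kw\|\le\frac{\|w\|}\eps .
\end{equation}
It vanishes only if $P_kw=0$ for all $k\ne\ell$. For a unit vector $u\in\cS_\ell$ and $t>0$ define
\[
\cC(u,t)=\{w:P_\ell w=su,\ s\ge0,\ \psi(w)\le ts\},\qquad\Delta(u,t)^2=\E_g\dist^2(g,\cC(u,t)).
\]
These are closed convex cones, and $\cC(u,1)=\cC_\ell(u)$. As $m=D$, their nonzero elements have $s>0$. Clearly $d_\ell-1\le\Delta(u,t)^2\le D\le N$.

Let $\cG$ be the set of unit vectors $u\in\cS_\ell$ with $\psi(u)\le1-\eps/4$. For uniform $u$, \eqref{eq:subg} gives $\sqrt{d_\ell/d_k}\,\|P_ku\|\le\alpha+\eps\sqrt\theta/4$ for all $k\ne\ell$, outside a negligible event. Since $\alpha\le(1-\eps/2)\sqrt\theta$, \eqref{eq:psi} shows that the event $u\notin\cG$ is negligible.

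\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(i)] The function $\log\Delta$ is Lipschitz on $\cG\times[1-\eps/8,2]$, with a constant depending only on $\eps$.
\item[(ii)] For uniform $u$, the event $|\Delta(u,1)^2/p_\ell^\star-1|>\eta$ is negligible.
\item[(iii)] $p_\ell^\star\le Cd$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $(u,t)$ and $(u',t')$ in the domain. Let $w$ be the point of $\cC(u,t)$ nearest to $g$, with $P_\ell w=su$. Put
\[
b=\frac8\eps\Big(|t-t'|+\frac{\|u-u'\|}\eps\Big),\qquad w'=w+s(u'-u)+bsu'.
\]
Then $P_\ell w'=(1+b)su'$. By \eqref{eq:psi} and $t'\ge1-\eps/8$,
\[
\psi(w')\le s\big(t+\|u-u'\|/\eps+b(1-\eps/4)\big)\le t'(1+b)s .
\]
So $w'\in\cC(u',t')$. Since $s\le\|P_\ell g\|+\|g-w\|$, we have $(\E s^2)^{1/2}\le\sqrt{d_\ell}+\Delta(u,t)\le3\Delta(u,t)$. Therefore $\Delta(u',t')\le(1+3\|u-u'\|+3b)\Delta(u,t)$, and (i) follows by symmetry.

(ii) Extend $\log\Delta(\cdot,1)$ from $\cG$ to a Lipschitz function on the unit sphere of $\cS_\ell$, and let $\mu$ be its median. By concentration on the sphere, $|\log\Delta(u,1)-\mu|\le\eta/10$ outside a negligible event. That event has probability at most $N^{-2}$, and $d-1\le\Delta^2\le N$ always. Taking expectations gives $|\log p_\ell^\star-2\mu|\le\eta/4$, which proves (ii).

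(iii) Let $u\in\cG$ and $s=4\psi(P_\ell^\perp g)/\eps$. Then $P_\ell^\perp g+su\in\cC(u,1)$. Its distance from $g$ is at most $\|P_\ell g\|+4\eps^{-2}\max_k\|P_kP_\ell^\perp g\|$. By \eqref{eq:subg} this has second moment at most $C(d_{\max}+\log L)\le Cd$. The event $u\notin\cG$ contributes at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We use the following consequence of \cite[Thm.~7.1]{ALMT}. Let $\cC\subset\R^D$ be a closed convex cone that is not a subspace. Let $\Delta^2=\E\dist^2(g,\cC)$, which is the statistical dimension of the polar cone. Let $E$ be a uniformly random subspace of dimension $p$, and let $x>0$. If $p\ge\Delta^2+x$ then $E\cap\cC\ne\{0\}$, and if $p\le\Delta^2-x$ then $E\cap\cC=\{0\}$, in each case with probability at least
\[
1-4\exp\Big(-\frac{x^2}{8(\Delta^2+x)}\Big).
\]
We apply this to the row space $E$ of $\Phi$, conditionally on $u=U_\ell\lambda/\|\lambda\|$. The vector $u$ is uniform and independent of $\Phi$. We take $x=\eps\Delta^2/2$, so that the exceptional event is negligible. Below we discard negligible events without further mention.

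(a) Let $t=(1+\eta)^{-3}$ with $\eta$ small. If $p=D$, then $u\in E\cap\cC(u,t)$. Otherwise Lemma~\ref{lem:stable} gives $p\ge(1+\eps/2)\Delta(u,t)^2$, and again $E\cap\cC(u,t)$ contains a nonzero vector. Scale it so that $s=\|\lambda\|$. The result is a lift $w$ with $\psi(w)\le t\|\lambda\|\le(1+\eta)^{-2}/r_\ell$, that is, with $F((1+\eta)^2w)\le d$. By \eqref{eq:scale},
\[
F((1+\eta)w)\le d\rho_{\min}^{-2\eta}\le de^{-2\eta\eps\Lambda}.
\]
This gives \eqref{eq:Fcond} with $\kappa=\min(2\eta\eps,\eps/20)$. We also have $p-d_\ell\ge\eps d/2$, by \eqref{eq:W} if $p=D$ and by $p_\ell^\star\ge d_\ell-1$ otherwise. Lemma~\ref{lem:Q} and Proposition~\ref{prop:suff} show that $x_i$ is correctly represented.

(b) Let $t=(1+\eta)^3$. Lemma~\ref{lem:stable} gives $p\le(1-\eps/2)\Delta(u,t)^2$, so $E\cap\cC(u,t)=\{0\}$. Suppose that $x_i$ is not falsely connected. By Proposition~\ref{prop:nec}, Lemma~\ref{lem:stable}(iii), and $\theta\ge\eps$, some lift $w$ has $F(w/(1+\eta))\le Cd\log\rho_{\min}$. By \eqref{eq:scale},
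\[
F\Big(\frac w{(1+\eta)^2}\Big)\le Cd\log\rho_{\min}\Big(\frac{C\log\rho_{\min}}{\rho_{\min}}\Big)^{2\eta}\le d .
\]
Thus $\psi(w)\le(1+\eta)^2/r_\ell\le t\|\lambda\|$, by Lemma~\ref{lem:dual}. So $w$ is a nonzero element of $E\cap\cC(u,t)$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

Take $\ell=1$ and write $b_j=\sin\phi_j$. In the equation for $\gamma$, the left side decreases from a positive value to $0$ and the right side increases from $0$ to $1$. So the root is unique, and $\gamma\ge d^{-1}\sum_jb_j^2=1-\alpha^2\ge\eps$.

Here $\psi(w)=t_0\|P_2w\|$, where $t_0^2=\log(n_2/d)/\log\rho_1\ge1$ and $t_0=1+O(1/d)$. By Lemma~\ref{lem:stable}(i) and $D\le2d$, replacing $\cC(u,1)$ by
\[
\cC'=\cC(u,t_0)=\{w:P_1w=su,\ \|P_2w\|\le s\}
\]
changes $p_1^\star$ by $O_\eps(1)$. Enlarge the ambient space to $\R^{2d}$. Choose an orthonormal basis $e_1,\dots,e_d,f_1,\dots,f_d$ such that $\cS_1$ is spanned by the $e_j$ and $\cS_2$ by the vectors $e_j\cos\phi_j+b_jf_j$. Write $g=(g',g'')$ and $w=(su,h)$ in this basis, so that $\|P_2w\|^2=\sum_j(su_j\cos\phi_j+b_jh_j)^2$.

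For fixed $s$, minimizing $\|g-w\|^2+(\|P_2w\|^2-s^2)/\gamma$ over $h$ gives
\[
\|g'-su\|^2+\sum_j\frac{(su_j\cos\phi_j+b_jg''_j)^2}{\gamma+b_j^2}-\frac{s^2}\gamma=:q(s)=q_0+q_1s+q_2s^2 .
\]
By the definition of $\gamma$,
\[
\E q_0=d+\frac{\gamma d}{1+\gamma},\qquad\E q_2=\frac1d\sum_j\frac{1+\gamma}{\gamma+b_j^2}-\frac1\gamma=0 .
\]
The coefficient $q_1$ is a linear form in $g$ of norm $O_\eps(1)$, so $\E q_1^2=O_\eps(1)$. The coefficient $q_2$ is an $O_\eps(1)$-Lipschitz function of $u$, so $\E q_2^2=O_\eps(1/d)$.

The point of $\cC'$ nearest to $g$ has $s\le\|g\|$, and $\dist^2(g,\cC')\ge q(s)$ for this $s$. For the reverse bound let $u\in\cG$, and let $w(s)$ be the minimizer above. The coordinates of $P_2w(s)$ are $\gamma(su_j\cos\phi_j+b_jg''_j)/(\gamma+b_j^2)$. Hence
\[
\|P_2w(s)\|\le s\|P_2u\|+\|g\|\le(1-\eps/4)s+\|g\| .
\]
By continuity, $\|P_2w(s)\|=s$ for some $s$ between $0$ and $S=4\|g\|/\eps$. For this $s$ we have $w(s)\in\cC'$ and $\dist^2(g,\cC')\le q(s)$. Thus $|\dist^2(g,\cC')-q_0|\le|q_1|S+|q_2|S^2$ for $u\in\cG$. The right side has expectation $O_\eps(\sqrt d)$ by the Cauchy--Schwarz inequality, and the event $u\notin\cG$ contributes $O(1)$. \qed

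\section{Proof of Theorem~\ref{thm:JL}}

Condition \eqref{eq:JL} implies $\delta\le1/2$. The vector $w=\Phi^TV_\ell(V_\ell^TV_\ell)^{-1}\lambda$ is a lift; it is the certificate used in \cite{HTB}. Since $U_k=P_\ell U_k+W_k$ and $W_k^TU_\ell=0$, we have $U_k^Tw=B_k\lambda$ with
\[
B_k=U_k^TU_\ell+W_k^T(\Phi^T\Phi-I)U_\ell\,(V_\ell^TV_\ell)^{-1}.
\]
The columns of $W_k$ lie in $\cS_k+\cS_\ell$, so the second term has norm at most $\delta/(1-\delta)$. It has $d_k$ rows. Hence $\|B_k\|\le2$ and $\|B_k\|_F\le(1-\eps)\sqrt{\theta d_k}$. Use Lemma~\ref{lem:dual}, and \eqref{eq:subg} with $t=\zeta\theta d$. For small $\eta$ and $\zeta$, outside a negligible event,
\[
\sigma_k(w)\le\frac{1+\eta}{\sqrt{2\log\rho_\ell}}\,\sqrt\theta\,\big(1-\eps+2\sqrt{2\zeta}\big)\le\frac{1-\eps/2}{\sqrt{2\Lambda}}\qquad\text{for all }k\ne\ell .
\]
This is \eqref{eq:sigmacond} with $\kappa=\eps/4$.

Let $Q$ be the orthogonal projection onto $(\operatorname{range}V_\ell)^\perp$. Then $\|QV_k\|^2\le3/2$, and for all $v\in\R^{d_k}$,
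\[
\|QV_kv\|^2=\min_{v'}\|\Phi(U_kv-U_\ell v')\|^2\ge(1-\delta)\|W_kv\|^2 .
\]
By \eqref{eq:W}, $\eps d_k/2\le\|QV_k\|_F^2\le3d_k/2$. So \eqref{eq:Qcond} holds with $\kappa=\eps/4$, and Proposition~\ref{prop:suff} completes the proof. \qed

\end{document}
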